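# A Short Proof of Global Convergence for a Nonconvex Deblurring Algorithm under Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang introduced an inexact proximal linearization algorithm for deblurring images under Cauchy noise. Their model combines a convex data term with an increasing, concave and coercive potential whose derivative is Lipschitz continuous. Their main theorem states that the iterates converge to a critical point when the objective has the Kurdyka-Łojasiewicz property. In this paper, we give a short, self-contained proof of this theorem. One three-point inequality contains everything that is needed from the algorithm, and the Kurdyka-Łojasiewicz inequality near a single point then makes the iterates the centers of eventually nested balls. The proof uses no formula for the subdifferential of the objective, no uniformization of the Kurdyka-Łojasiewicz property and no abstract convergence theorem. It also covers the matrices for which the objective is not coercive.

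**AMS subject classifications:** 49J52, 65K10, 90C26, 94A08

**Key words:** Three-point inequality, Kurdyka-Łojasiewicz property, proximal linearization, Cauchy noise.

## 1 Introduction

Cauchy noise is a heavy-tailed additive noise, and the outliers it produces make least squares a poor data term for image restoration. For an observation $f$ of a blurred image $Hu$, Sciacchitano et al. [11] combined total variation with a logarithmic data term, which they made convex by adding a quadratic penalty. To preserve edges better, Chen and Wang [4] replaced total variation by a concave potential of the gradient norms. They minimized the resulting objective $F$ by an inexact iterative algorithm with a proximal linearization (IIAPL), a method of iteratively reweighted type [9, 12]. Their main result [4, Theorem 3.1] is that the whole sequence of iterates converges to a critical point if $F$ has the Kurdyka-Łojasiewicz (KL) property.

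The usual approach to such results is due to Attouch et al. [1]. One proves a sufficient decrease estimate, proves separately a bound on a subgradient, and applies an abstract convergence theorem. In [4], the second estimate requires the subdifferentials of both $F$ and its convex model, with the pixels divided according to whether the image gradient vanishes. Yu and Pong [12] likewise computed the subdifferential of the objective for related reweighted methods. The abstract theorem has a proof of its own, which either confines the iterates by an induction on their positions and accumulated step lengths [1], or makes the KL inequality uniform on the set of cluster points [2]. The most concise version we know is that of Lewis and Tian [7], who worked with metric slopes and used uniformization.

In this paper, we prove the theorem of [4] directly, under the assumptions made there. The main observation is that the potential should be linearized at an arbitrary test point $u$, although the algorithm linearizes it at $u^k$. The difference between the two slopes costs a multiple of the product
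$$\|u-u^k\|\,\|u-u^{k+1}\|.$$
This product vanishes at both iterates. Hence a single inequality gives the decrease of $F$ when $u=u^k$, a small subgradient when $u$ is near $u^{k+1}$, and criticality in the limit. We then use a quantity from the proof of [7, Theorem 5.4] as the radius of a ball centered at $u^k$. Once one of these balls lies in the region where the KL inequality holds, the later ones are nested inside it, and convergence follows.

Section 2 recalls the model and the algorithm. Section 3 contains the complete proof, and Section 4 compares it with earlier arguments. Conclusions are drawn in Section 5.

## 2 The model and numerical algorithm

### 2.1 Basic notation

An $n\times n$ image is identified with a vector $u\in\mathbb R^m$, where $m=n^2$, and $J=\{1,\dots,m\}$ indexes its pixels. The matrix $d_i\in\mathbb R^{2\times m}$ gives the two periodic forward differences at pixel $i$. Stacking these matrices gives $D$, so that $\|Du\|^2=\sum_{i\in J}\|d_iu\|^2$. We use the Euclidean norm for vectors and the spectral norm for matrices.

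**Definition 2.1** (Subdifferentials [10]). Let $E:\mathbb R^m\to\mathbb R$ be continuous. We write $v\in\widehat\partial E(x)$ if
$$E(x+h)\ge E(x)+\langle v,h\rangle+o(\|h\|)\quad\text{as }h\to0.$$
We write $v\in\partial E(x)$ if there are $x_j\to x$ and $v_j\to v$ with $v_j\in\widehat\partial E(x_j)$. The point $x$ is *critical* if $0\in\partial E(x)$.

For convex $E$, the set $\partial E(x)$ consists of the vectors $v$ such that $E(u)\ge E(x)+\langle v,u-x\rangle$ for all $u$ [10, Proposition 8.12]. This is the only result on subdifferentials that we quote.

### 2.2 Nonconvex model

Let $H\in\mathbb R^{m\times m}$, $f,u_0\in\mathbb R^m$ and $\alpha,\gamma,\mu>0$. The objective in [4] is
$$F(u)=\sum_{i\in J}\varphi(\|d_iu\|)+g(u),\tag{2.1}$$
where
$$g(u)=\frac\alpha2\Big(\sum_{i\in J}\log\big(\gamma^2+(Hu-f)_i^2\big)+\mu\|Hu-u_0\|^2\Big).$$
In applications, $H$ is a blur and $u_0$ is obtained from $f$ by a median filter. Here both may be arbitrary.

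**Assumption 2.1.**

(a) The function $\varphi:[0,\infty)\to[0,\infty)$ is concave, $\varphi(0)=0$, and $\varphi(t)\to\infty$ as $t\to\infty$.

(b) Its derivative exists on $[0,\infty)$ and is positive and $L$-Lipschitz there.

(c) $8\mu\gamma^2\ge1$.

Conditions (a) and (b) are those of [4, Assumption 2.1]. Condition (c) is the convexity condition that accompanies the model in [4, Section 2.2], and the proof of [4, Proposition 3.1] relies on this convexity. It makes $g$ convex because
$$\frac{d^2}{dt^2}\log(\gamma^2+t^2)+\frac1{4\gamma^2}=\frac{(t^2-3\gamma^2)^2}{4\gamma^2(\gamma^2+t^2)^2}\ge0.$$
The existence of a minimizer, also assumed in [4], will not be used. Note that $F$ is continuous and bounded below by $\alpha m\log\gamma$.

### 2.3 Numerical algorithm

**Algorithm 2.1** (IIAPL [4]). Fix $\rho>0$ and $0<\eta<1$, and set $u^0=f$. For $k=0,1,\dots$, form
$$H_k(u)=\sum_{i\in J}\varphi'(\|d_iu^k\|)\,\|d_iu\|+g(u)+\frac\rho2\|u-u^k\|^2,$$
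and choose $u^{k+1}$ and $\tau^{k+1}$ such that
$$\tau^{k+1}\in\partial H_k(u^{k+1}),\qquad\|\tau^{k+1}\|\le\frac{\rho\eta}2\|u^{k+1}-u^k\|.\tag{2.2}$$

Under Assumption 2.1, every $H_k$ is convex.

## 3 Convergence analysis

Throughout this section, Assumption 2.1 holds and $\{u^k\}$ is generated by Algorithm 2.1. We begin with the hypothesis of the theorem.

**Definition 3.1** (KL property [1]). The function $F$ has the KL property at a point $\bar u$ with $\partial F(\bar u)\ne\emptyset$ if there are $\delta,\nu>0$ and a continuous concave function $\psi:[0,\nu)\to[0,\infty)$ with the following properties: $\psi(0)=0$, $\psi$ is $C^1$ with $\psi'>0$ on $(0,\nu)$, and
$$\psi'\big(F(u)-F(\bar u)\big)\operatorname{dist}\big(0,\partial F(u)\big)\ge1\tag{3.1}$$
whenever $\|u-\bar u\|<\delta$ and $0<F(u)-F(\bar u)<\nu$. We call $F$ a KL function if it has this property at every such point $\bar u$.

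We write $s_k=\|u^k-u^{k-1}\|$ for $k\ge1$ and fix the constants
$$\lambda=L\|D\|^2,\qquad a=\frac{\rho(1-\eta)}2,\qquad b=\lambda+2\rho.$$
The first result says that $u^{k+1}$ nearly minimizes $G_k(u)=F(u)+\frac\rho2\|u-u^k\|^2$. It is the only place where the algorithm is used.

**Proposition 3.1** (Three-point inequality). *For all $k\ge0$ and $u\in\mathbb R^m$,*
$$G_k(u^{k+1})-G_k(u)\le\Big(\frac{\rho\eta}2s_{k+1}+\lambda\|u-u^k\|\Big)\|u-u^{k+1}\|.\tag{3.2}$$

*Proof.* Since $\varphi$ is concave and $\varphi'$ is $L$-Lipschitz, all $p,q,t\ge0$ satisfy
$$\varphi(q)-\varphi(t)\le\varphi'(t)(q-t)\le\varphi'(p)(q-t)+L|t-p|\,|t-q|.$$
Take $p=\|d_iu^k\|$, $q=\|d_iu^{k+1}\|$ and $t=\|d_iu\|$. The last term is then at most $L\|d_i(u-u^k)\|\,\|d_i(u-u^{k+1})\|$. The functions $G_k$ and $H_k$ have the same data term and the same proximal term, so summing over $i$ and applying the Cauchy-Schwarz inequality gives
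$$G_k(u^{k+1})-G_k(u)\le H_k(u^{k+1})-H_k(u)+\lambda\|u-u^k\|\,\|u-u^{k+1}\|.$$
By convexity, $H_k(u^{k+1})-H_k(u)\le\|\tau^{k+1}\|\,\|u-u^{k+1}\|$. Now use (2.2). □

**Corollary 3.1.** *For all $k\ge1$ and $h\in\mathbb R^m$,*
$$F(u^{k-1})-F(u^k)\ge a s_k^2,\tag{3.3}$$
$$F(u^k)-F(u^k+h)\le b\,(s_k+\|h\|)\,\|h\|,\tag{3.4}$$
$$\operatorname{dist}\big(0,\partial F(u^k)\big)\le2bs_k.\tag{3.5}$$

*Proof.* Apply (3.2) with $k-1$ in place of $k$. The choice $u=u^{k-1}$ gives (3.3). For $u=u^k+h$, we have $\|u-u^{k-1}\|\le s_k+\|h\|$, and hence
$$F(u^k)-F(u^k+h)\le\Big(\rho s_k+\frac\rho2\|h\|+\frac{\rho\eta}2s_k+\lambda(s_k+\|h\|)\Big)\|h\|.$$
This gives (3.4).

The passage from (3.4) to (3.5) is a standard penalization. For each integer $j>b$, let $h_j$ minimize the continuous coercive function $h\mapsto F(u^k+h)+j\|h\|^2$. Minimality gives $-2jh_j\in\widehat\partial F(u^k+h_j)$, as well as
$$j\|h_j\|^2\le F(u^k)-F(u^k+h_j).$$
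By (3.4), $\|h_j\|\le bs_k/(j-b)$. Thus $h_j\to0$, and $\{-2jh_j\}$ has a cluster point of norm at most $2bs_k$. It lies in $\partial F(u^k)$ by Definition 2.1. □

We can now prove [4, Theorem 3.1].

**Theorem 3.1** (Global convergence). *Let Assumption 2.1 hold, and let $F$ in (2.1) be a KL function. Then every sequence $\{u^k\}$ generated by Algorithm 2.1 converges to a critical point of $F$.*

*Proof.* **Step 1: a critical point.** By (3.3), $F(u^k)$ decreases to a finite limit $F^*$, and $s_k\to0$. Moreover,
$$\sum_{i\in J}\varphi(\|d_iu^k\|)+\frac{\alpha\mu}2\|Hu^k-u_0\|^2\le F(u^0)-\alpha m\log\gamma,$$
so $\{Du^k\}$ and $\{Hu^k\}$ are bounded. Let $N=\ker D\cap\ker H$, and let $P$ be the orthogonal projection onto $N^\perp$. (For a normalized blur, $P$ is the identity.) The linear map $u\mapsto(Du,Hu)$ is injective on $N^\perp$. Therefore $\{Pu^k\}$ is bounded and has a cluster point $\bar u$.

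Since $F$ is invariant under translations by $N$,
$$F(u+h)=F(Pu+h),\qquad\partial F(u)=\partial F(Pu)\qquad\text{for all }u,h.\tag{3.6}$$
In particular, $F(\bar u)=F^*$. Replacing $u^k$ by $Pu^k$ on the left of (3.4) and passing to the limit along a subsequence, we obtain
$$F(\bar u+h)\ge F(\bar u)-b\|h\|^2\qquad\text{for all }h.$$
Hence $0\in\widehat\partial F(\bar u)\subset\partial F(\bar u)$.

**Step 2: nested balls.** Take $\delta,\nu,\psi$ from the KL property at $\bar u$. By (3.6), inequality (3.1) holds at all points $u$ of
$$W=\{u:\|Pu-\bar u\|<\delta\}$$
with $0<F(u)-F^*<\nu$. Put $r_k=F(u^k)-F^*$, and consider only $k\ge1$ so large that $r_k<\nu$. Let $B_k$ be the closed ball with center $u^k$ and radius
$$R_k=s_k+\frac{2b}a\psi(r_k).$$
Then $R_k\to0$. We claim that
$$u^k\in W\quad\Longrightarrow\quad s_{k+1}+R_{k+1}\le R_k\quad\Longrightarrow\quad B_{k+1}\subset B_k.\tag{3.7}$$
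The second implication is the triangle inequality. For the first, if $r_k=0$, then $s_{k+1}=R_{k+1}=0$ by (3.3). If $r_k>0$, then (3.1) and (3.5) give $2bs_k\psi'(r_k)\ge1$. Thus $s_k>0$, and the concavity of $\psi$ together with (3.3) yields
$$\frac{2b}a\big(\psi(r_k)-\psi(r_{k+1})\big)\ge2b\,\psi'(r_k)\,s_{k+1}^2\ge\frac{s_{k+1}^2}{s_k}\ge2s_{k+1}-s_k.$$
This proves (3.7).

Choose $K$ with $\|Pu^K-\bar u\|+R_K<\delta$. Then $B_K\subset W$, and repeated use of (3.7) gives
$$W\supset B_K\supset B_{K+1}\supset B_{K+2}\supset\cdots.$$
The radii tend to zero, so the centers $u^k$ converge to a point $u^*$. Necessarily $Pu^*=\bar u$, and $u^*$ is critical by (3.6). □

**Remark 3.1.** (a) The KL property was used only at the critical point $\bar u$, and Assumption 2.1(c) only to make each $H_k$ convex. Summing the middle inequality of (3.7) also gives the usual length estimate
$$\|u^k-u^*\|\le\sum_{j>k}s_j\le R_k,\qquad k\ge K.$$

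(b) The proof in [4] uses the coercivity of $F$. Since $\ker D$ is spanned by the constant image $\mathbf 1$, coercivity holds exactly when $H\mathbf 1\ne0$. This is true for every normalized blur, and then $P$ and (3.6) can be deleted from the proof above. They serve only to include the case $H\mathbf 1=0$.

## 4 Comparison with earlier proofs

As in [1, 2, 4, 7], convergence comes from combining a decrease estimate and a subgradient bound with the KL inequality. The simplification lies in how these estimates are obtained and how the KL inequality is localized. The table compares Section 3 with the shortest earlier route we know, namely the two propositions of [4] followed by the proof of [7, Theorem 6.5].

| Task | [4] followed by [7] | Section 3 |
|---|---|---|
| Decrease | A separate majorization argument | Put $u=u^k$ in (3.2) |
| Small subgradient | Compute $\partial F$ and $\partial H_k$ by chain and sum rules, split the pixels, and compare matching subgradients | Put $u=u^{k+1}+h$ in (3.2) and penalize |
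| Localization | Show that the cluster set is compact, attracts the iterates and lies in a level set of $F$, then combine finitely many KL inequalities | One cluster point and one ball $B_K\subset W$ |
| Compactness | Bounded iterates, from coercivity of $F$ | Bounded $Du^k$ and $Hu^k$, for any $H$ |

Several ingredients are borrowed. The quantity $R_k$ and the computation proving the first implication in (3.7) appear in the proof of [7, Theorem 5.4], which condenses arguments of [1]. Working near a single cluster point goes back at least to [1]. Turning an inequality of this form into a nested family of sets is familiar from the theorems of Caristi [3] and Ekeland [6]. The penalization in Corollary 3.1 proves a weak form of the known relation between slopes and subgradients; see [5, Section 2.1].

The closest relatives of (3.2) are estimates for the error of a model function. Mairal [8] used surrogates with a smooth error, whereas $H_k-F$ generally has kinks where $d_iu=0$. Drusvyatskiy et al. [5] allowed nonsmooth errors bounded by a function of $\|u-u^k\|$, and obtained a small slope at an auxiliary point near $u^{k+1}$. The additional factor $\|u-u^{k+1}\|$ in (3.2) is what gives the bound at the iterate itself. Products of distances also occur in the approximators of [7, Definition 7.2], where they serve to analyze the envelope of a majorization-minimization method. Here the KL inequality is applied to $F$ itself, as the theorem of [4] requires.

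## 5 Conclusions

We have reproved the convergence theorem of Chen and Wang under their assumptions on the potential, their convexity condition $8\mu\gamma^2\ge1$ and the KL property. Linearizing the potential at the test point reduces the analysis of the algorithm to one inequality, and a sequence of nested balls completes the argument. Neither the explicit form of $\partial F$ nor the coercivity of $F$ is needed.
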